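# High cumulants of the Wigner time-delay in chaotic cavities and breakdown of the Coulomb gas approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chaotic cavity with $N$ ideally coupled channels, described by the Brouwer–Frahm–Beenakker law with any fixed $\beta>0$. We prove that the large deviation function of Texier and Majumdar gives the $k$-th cumulant of the Wigner time-delay correctly for $k\ll N^{4/5}$, and that the exponent $4/5$ cannot be improved. For $N^{4/5}\ll k\le\beta N/2$ the true cumulant is larger by a factor $e^{\Theta(k^5/N^4)}$. We express the leading order of this exponent through the metastable branch of the Coulomb gas. In the same range, at least a constant times $k^5/N^4$ orders of the $1/N$ expansion are needed to recover the cumulant.

---

The time spent by a wave in a chaotic cavity fluctuates from sample to sample, and random matrix theory describes these fluctuations (see the reviews [1]). For $N$ ideally coupled channels, the inverse proper time-delays $\gamma_i>0$, in units of the Heisenberg time, have density [2]
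$$
P(\gamma_1,\dots,\gamma_N)\propto\prod_{i<j}|\gamma_i-\gamma_j|^{2\theta}\prod_i\gamma_i^{\theta N}e^{-\theta\gamma_i},\qquad \theta=\beta/2 .\tag{1}
$$
We allow any fixed $\beta>0$ and study the rescaled Wigner time-delay $s=N\tau_{\rm W}=\sum_i1/\gamma_i$. Its cumulants $\kappa_k$ are finite for $k<1+\theta N$.

By a Coulomb gas analysis, Texier and Majumdar [3] found that the law of $s$ behaves as $\exp[-\theta N^2\Phi_-(s)]$ for $s<1$. At $s=1$ the gas freezes and a single charge takes over. The solution defining $\Phi_-$ nevertheless continues, as a metastable branch, up to $s_c\approx1.173$. They deduced the mean and variance from $\Phi_-$ and asked for a better treatment of the $1/N$ corrections. The same prescription predicts every cumulant: if $s(w)$ inverts $w=\Phi_-'(s)$, it gives
$$
\kappa_k^{\rm CG}=(\theta N^2)^{1-k}\,s^{(k-1)}(0).\tag{2}
$$

For fixed $k$ the large $N$ behaviour is well understood. Mezzadri and Simm [4] obtained recurrences for $\beta=1,2,4$ and all leading terms for $\beta=2$. Cunden, Mezzadri, Simm and Vivo [5] treated joint cumulants and $1/N$ corrections, and Novaes [6] gave finite $N$ formulae for all $\beta$. For $\beta=2$, Xu, Dai and Zhao [7] continued the Laplace transform to a window of width $N^{-4/5}$ around the end of the metastable branch, where they found Painlevé I asymptotics. These works do not give asymptotics for cumulants whose order grows with $N$.

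Here we determine how far (2) holds. The optimal density of [3] is $\rho_*(x)=(x-p)\sqrt{-\sigma(x)}/(2\pi x^2)$ on $[a,b]$, where
$$
\sigma(u)=(a-u)(b-u)=u^2-2(3-p)u+v^2,\qquad v=\tfrac12\Big(1+\sqrt{1-12p+4p^2}\Big),\qquad w=pv .\tag{3}
$$
In the notation of [3], $p=-c$ and $w=-\mu_1$, and $s(w)=\int\rho_*(x)\,dx/x$. The metastable branch is $0<p\le p_c$, with [7]
$$
p_c=\tfrac12(3-2^{1/3}-2^{2/3}),\qquad w_c=\tfrac34(2^{1/3}-1)^2 .
$$
Along it, $\alpha=\sqrt{\sigma(p)}$ decreases from $1$ to $0$. We write $p(\alpha)$ and $w(\alpha)$ for the corresponding values, and set
$$
I(\alpha)=\int_0^\alpha\ln\frac{w_c}{w(\alpha')}\,d\alpha' .\tag{4}
$$
The function $I(\alpha)/\alpha^5$ is continuous and positive on $[0,1]$, with value $[60p_c^2(3-2p_c)^2]^{-1}\approx0.353$ at $0$.

**Theorem.** *Fix $\beta>0$. Let $N\to\infty$ with $1\le k=k(N)\le\beta N/2$, and put $R=\kappa_k/\kappa_k^{\rm CG}$. Then*
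$$
R=1+O(k^{5/4}/N)\qquad\text{if }k=O(N^{4/5}),\tag{5}
$$
$$
\ln R=(1+o(1))\,\frac{\beta N}{2}\,I\Big(\frac{2k}{\beta N}\Big)\qquad\text{if }k/N^{4/5}\to\infty .\tag{6}
$$
*Let $R^{[H]}$ be the Taylor polynomial of degree $H$ of $R$ in $1/N$, computed at fixed $k$. There are $c,C>0$, depending only on $\beta$, such that in the regime (6)*
$$
\max_{H\le ck^5/N^4}|R^{[H]}|/R\to0 .\tag{7}
$$
*If in addition $k=o(N)$, then $R^{[H]}/R\to1$ for $H=\lceil Ck^5/N^4\rceil$.*

In particular, $R$ stays bounded if and only if $k=O(N^{4/5})$. Equation (6) also gives the metastable branch an exact meaning: as $k$ grows from $N^{4/5}$ to $\beta N/2$, the cumulants trace it from $s_c$ back to $1$.

The idea that a metastable state governs high-order coefficients goes back to Langer, and its matrix model version, eigenvalue tunnelling, was developed by David [8]. Asymptotics with two large parameters are also known in the enumeration of maps [9]. Our proof rests on a closed recursion with positive terms, valid at finite $N$ for all $\beta$.

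Below, $c$ and $C$ denote positive constants that may change from line to line, and $f\asymp g$ means $c\le f/g\le C$. We put
$$
n=k-1,\qquad \alpha_j=\frac{j}{\theta N},\qquad X=\frac{n^5}{N^4},\qquad L=N^{4/5}.
$$

***Exact recursion.—*** We begin with an integration by parts of Aomoto's type, as used for other traces by Forrester and Kumar [10]. Let $x_i=\gamma_i/N$ and $y_i=1/x_i$. For $w\le0$ set $\langle f\rangle_w=\langle fe^{\theta N^2ws}\rangle$ and $J_j=\langle y_1\cdots y_j\rangle_w$. The logarithmic derivative of the weight in $x_1$ is
$$
\theta N(y_1-1-wy_1^2)+2\theta\sum_{i>1}\frac1{x_1-x_i}.
$$
For $w<0$, its product with $y_2\cdots y_j$ has zero average. Exchanging $x_1$ and $x_i$ shows that $\langle y_2\cdots y_j/(x_1-x_i)\rangle_w$ equals $J_j/2$ for $i\le j$ and vanishes for $i>j$. Hence
$$
Nw\langle y_1^2y_2\cdots y_j\rangle_w=(N+j-1)J_j-NJ_{j-1},
$$
and therefore
$$
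\frac{wJ_j'}{\theta N}=-jJ_{j-1}+j\Big(1+\frac{j-1}N\Big)J_j+(N-j)wJ_{j+1}.
$$
For $n<\theta N$, the product $y_1\cdots y_js^n$ is integrable, since its degree in each $y_i$ is at most $n+1$. So $J_j$ is $C^n$ up to $w=0$, and we may work with Taylor polynomials modulo $w^{n+1}$.

Let $D=u\partial_u$, $\epsilon=1/N$ and $\psi=\sum_j\binom NjJ_j(-u)^j$. The system becomes
$$
\frac{\epsilon}{\theta}\,w\partial_w\psi=\Big[u(N-D)+D+\epsilon D(D-1)-\frac wuD\Big]\psi .
$$
On series without constant term in $u$, define $D^{-1}u^m=u^m/m$ and $Sf=f/u-f'(0)$. Then $g=-\epsilon D\ln\psi=\sum_{m\ge1,j\ge0}g_{m,j}u^mw^j$ satisfies
$$
g+\epsilon(D-1)g-\frac\epsilon\theta D^{-1}w\partial_wg=u+ug+wSg+g^2.\tag{8}
$$
In coefficients, with $g_{m,j}=0$ for $m\le0$ or $j<0$,
$$
\lambda_{m,j}\,g_{m,j}=\mathbf 1_{m=1,j=0}+g_{m-1,j}+g_{m+1,j-1}+\sum_{i,l}g_{i,l}\,g_{m-i,j-l},\qquad
\lambda_{m,j}=1+\epsilon\Big(m-1-\frac j{\theta m}\Big).\tag{9}
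$$
The coefficient of $u$ in $g$ is $J_1/J_0$, so
$$
\kappa_{n+1}=n!\,(\theta N^2)^{-n}g_{1,n}.\tag{10}
$$
For instance, (9) gives $\kappa_2=4/[(N+1)(\beta N-2)]$, in agreement with [4]. We write $g_j(u)=\sum_mg_{m,j}u^m$.

Equation (9) defines $g_{m,j}(\epsilon)$ for all $0\le\epsilon<\theta/j$. Each term on its right either lowers $m+2j$ or splits it into two positive parts. Iterating it expresses $g_{m,j}$ as a finite sum over rooted trees, each with weight $\prod\lambda_{m',j'}^{-1}$, the product running over the vertices. A tree has at most $2(m+2j)$ vertices, and all satisfy $m'+j'\le m+j$. In particular, **$g_{m,j}$ is a positive, log-convex function of $\epsilon$**.

***Optimal distribution.—*** Let $Y=(1-p/u)\sqrt{\sigma(u)}$, with $\sqrt{\sigma(0)}=v$. Using $v^2-v+p(3-p)=0$, one checks that $Y=-w/u+1+O(u)$ and that $Y^2-(1-u-w/u)^2+4u$ does not depend on $u$. It follows that
$$
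g^{(0)}=\tfrac12(1-u-w/u-Y)\tag{11}
$$
solves (8) at $\epsilon=0$. Stieltjes inversion gives $g^{(0)}=\int u\rho_*(x)\,dx/(x-u)$. Thus its coefficient of $u$ is $s(w)$, and
$$
R=g_{1,n}/g^{(0)}_{1,n},\qquad Y^2=(1-u-w/u)^2-4u+4ws(w).\tag{12}
$$

We need this solution for complex $w$. Put $\delta=|1-w/w_c|$ and, for $1\le t\le3$,
$$
\Delta_t=\{w\ne w_c:\ |w|<(1+t\eta_0)w_c,\ |\arg(1-w/w_c)|<\pi/2+t\eta_0\}.
$$
For small $\eta_0>0$, the functions $p,a,b$ are analytic on $\Delta_3$ and satisfy
$$
|p|\le p_c-c\sqrt\delta,\qquad|a|\ge p_c+4\eta_0\sqrt\delta,\qquad|a-p|\le C\sqrt\delta,\qquad|b|>2.\tag{13}
$$

To see this, write $1-v=p+d$. Then $d=2p+2pd+d^2$, so $1/v$ has positive Taylor coefficients in $p$. Its radius of convergence exceeds $p_c$, and $dw/dp=\sigma(p)/(2v-1)$ vanishes at $p_c$. The singular inversion theorem [11, Theorem VI.6], applied to $p=w/v(p)$, shows that $p$ is analytic in a domain of the above form, with $p_c-p\sim C\sqrt{1-w/w_c}$. Its coefficients are positive, so $|p|<p_c$ for $|w|\le w_c$, $w\neq w_c$.

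Next, $v^2=1-6p-7p^2-\cdots$ has no positive coefficient after the first. For $|u|,|p|\le p_c$ we have $\operatorname{Re}(p_c^2-up)\le2p_c\operatorname{Re}(2p_c-u-p)$. Comparing $\sigma$ with its value $0$ at $u=p=p_c$ therefore gives
$$
\operatorname{Re}\sigma(u)\ge(6-8p_c)\operatorname{Re}(2p_c-u-p).
$$
Hence $|a|>p_c$ unless $p=p_c$. The two roots stay apart because $|a+b|>5$ and $|ab|<2$. Finally, $a=p_c$ and $da/dp<0$ at $p=p_c$. This proves (13) near $w_c$, and compactness proves it elsewhere.

It follows that $Y(p_c,w)\sim C(1-w/w_c)^{3/4}$. Singularity analysis [11, Corollary VI.1] of (11) and (12) at $u=p_c$ yields
$$
w_c^n\,g_n^{(0)}(p_c)\asymp n^{-7/4},\qquad w_c^n\,g^{(0)}_{1,n}\asymp n^{-5/2}.\tag{14}
$$

On the real branch, $d\alpha^2/dp=6p-6+2v\,dv/dp$ is negative on $[0,p_c]$ and equals $-6(3-2p_c)$ at $p_c$. Together with $dw/dp=\alpha^2/(2v-1)$, this gives the stated properties of $I$, as well as $p(\alpha)-p(\alpha')\asymp\alpha'^2-\alpha^2$. At $w=w(\alpha)$, and for $0<u\le p_c$, we obtain
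$$
\delta\asymp\alpha^4,\qquad DY(p)=\alpha,\qquad uY(u)\asymp(u-p)\big(|u-p|+\alpha^2\big)^{1/2}.\tag{15}
$$

***Cumulants for $k=O(N^{4/5})$.—*** We bound all orders of the formal expansion $g=\sum_h\epsilon^hg^{(h)}$. The linearisation of (8) is
$$
\mathcal Lf=(1-u-2g^{(0)})f-wSf=Yf+wf'(0).
$$
It is injective, because the recursion is triangular, and its inverse is
$$
Gr=\frac{u}{\sqrt{\sigma(u)}}\,\frac{r(u)-r(p)}{u-p}.
$$
Thus $g^{(h)}=Gr_h$ for $h\ge1$, where
$$
r_h=\theta^{-1}wD^{-1}\partial_wg^{(h-1)}-(D-1)g^{(h-1)}+\sum_{j=1}^{h-1}g^{(j)}g^{(h-j)}.\tag{16}
$$

*Norms.* Let $\|f\|_\varrho=\sum_m|f_m|\varrho^m$. For $w\in\Delta_t$ we use the radius $\varrho_t=p_c+t\eta_0\sqrt\delta$, and we set $|f|_{\nu,t}=\sup_{\Delta_t}\delta^\nu\|f\|_{\varrho_t}$.

For $\varrho\le\varrho_t$, the divided difference in $Gr$ has $\varrho$-norm at most $\|r\|_{\varrho_t}/(\varrho_t-\min(\varrho,|p|))$, and also at most $\|r'\|_{\varrho_t}$. Moreover $\|\sigma^{-1/2}\|_\varrho\le C(|a|-\varrho)^{-1/2}$. So (13) gives
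$$
\|Gr\|_\varrho\le C\varrho\,(\varrho_t-\varrho+\sqrt\delta)^{-3/2}\|r\|_{\varrho_t}.
$$
Integrating against $d\varrho/\varrho$ bounds $D^{-1}Gr$. At radius $\varrho_t$ we obtain
$$
\|Gr\|\le C\delta^{-3/4}\|r\|,\quad\|D^{-1}Gr\|\le C\delta^{-1/4}\|r\|,\quad\|Gr\|\le C\delta^{-1/4}\|Dr\|,\quad|(Gr)'(0)|\le C\|r\|.\tag{17}
$$
If $t<t'$ and $w\in\Delta_t$, the disc of radius $c(t'-t)\delta$ around $w$ lies in $\Delta_{t'}$, and $\varrho_{t'}\ge\varrho_t(w)$ on it. Cauchy's estimates give, for $\nu\ge0$,
$$
|Df|_{\nu+1/2,t}+|\partial_wf|_{\nu+1,t}\le\frac{Ce^{\nu(t'-t)}}{t'-t}\,|f|_{\nu,t'}.\tag{18}
$$

*The first two orders.* Here $O(\cdot)$ refers to these norms. In (11), write
$$
(u-p)(1-u/a)^{1/2}=(a-p)(1-u/a)^{1/2}-a(1-u/a)^{3/2}.
$$
This shows that $Dg^{(0)}=O(1)$ and $D^2g^{(0)}=O(\delta^{-1/4})$. Differentiating (8) at $\epsilon=0$ gives
$$
\partial_wg^{(0)}=GSg^{(0)}=O(\delta^{-1/4}),\qquad\partial_w^2g^{(0)}=G\big[2S\partial_wg^{(0)}+2(\partial_wg^{(0)})^2\big],
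$$
where the bracket is $O(\delta^{-1/2})$. Hence $Dr_1=O(\delta^{-1/4})$ and $\partial_wr_1=O(\delta^{-3/4})$. It follows that
$$
g^{(1)}=O(\delta^{-1/2}),\qquad\partial_wg^{(1)}=G\tilde r,\qquad\tilde r=\partial_wr_1+Sg^{(1)}+2g^{(1)}\partial_wg^{(0)}=O(\delta^{-3/4}).\tag{19}
$$
Consequently $r_2=O(\delta^{-1})$. We also record that
$$
|D^2Y|+|\partial_wY|\le C/\alpha\qquad\text{for }w=w(\alpha),\ c\le u\le p_c.\tag{20}
$$

*All orders.* We use Nagumo's device of weighted norms on nested domains [12]. Let $B_1$ bound $|g^{(1)}|_{1/2,t}$ for $t\le2$, and for $h\ge2$ let
$$
B_h=\sup_{1\le t<2}(2-t)^h\,|r_h|_{5h/4-3/2,\,t}.
$$
Apply (17) and (18) to (16), with $t'-t=(2-t)/h$. For $h\ge3$ this gives
$$
B_h\le ChB_{h-1}+C\sum_{j=1}^{h-1}B_jB_{h-j}.
$$
Thus $B_h/h!$ is dominated by the coefficients of a convergent solution of a quadratic equation, and $B_h\le C^hh!$.

*Coefficients.* For $n\ge1$ define
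$$
[\![f]\!]_n=\sum_mp_c^m\max_{n\le j\le2n}w_c^j|f_{m,j}|.
$$
Cauchy's formula on the usual contour, which passes at distance of order $1/n$ from $w_c$ [11, Theorem VI.3], gives $[\![f]\!]_n\le C_\nu n^{\nu-1}|f|_{\nu,1}$. For $2\le\nu\le4n$ we may instead use the circle $w=w_ce^{-\nu/n+i\phi}$, on which $\delta\ge c(\nu/n+|\phi|)$. This gives the uniform bound $[\![f]\!]_n\le(Cn/\nu)^{\nu-1}|f|_{\nu,1}$.

For $1\le h\le n+2$ we conclude that
$$
[\![g^{(h)}]\!]_n\le n^{-7/4}(Cn^5/h)^{h/4},\qquad w_c^n|g^{(h)}_{1,n}|\le n^{-5/2}(Cn^5/h)^{h/4}.\tag{21}
$$
The second bound uses the last part of (17), applied to $\tilde r$ when $h=1$. Applying the same contour to $w\partial_wg^{(0)}$, $w\partial_wDg^{(0)}$ and $(w\partial_w)^2[(1-w/w_c)g^{(0)}]$ gives
$$
[\![g^{(0)}]\!]_n\le Cn^{-7/4},\qquad[\![Dg^{(0)}]\!]_n\le Cn^{-5/4},\qquad[\![(1-w/w_c)g^{(0)}]\!]_n\le Cn^{-11/4}.\tag{22}
$$

*Remainder.* Evaluating $g^{(0)}$ at $w_c/2$ shows that $p_c^mw_c^jg^{(0)}_{m,j}\le C2^je^{-cm}$. Let $j\le2n$ and $\epsilon n\le\zeta$, and let $\epsilon'\in\mathbb C$ lie within $\zeta/(m+n)$ of $[0,\epsilon]$. Every vertex of a tree for $g_{m,j}(\epsilon')$ then has $|\lambda|\ge1-C\zeta$. For a small fixed $\zeta$, the bound on the number of vertices gives $p_c^mw_c^j|g_{m,j}(\epsilon')|\le C^ne^{-cm}$.

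By Taylor's formula and Cauchy's estimate, the remainder after the orders $h<H$ has $[\![\cdot]\!]_n$ at most
$$
C^n\sum_me^{-cm}\big[\epsilon(m+n)/\zeta\big]^H.
$$
Hence
$$
\Big[\!\!\Big[g-\sum_{h\le n+2}\epsilon^hg^{(h)}\Big]\!\!\Big]_n\le(C\epsilon n)^{n+3}\qquad(\epsilon n\le\zeta).\tag{23}
$$
Equations (14), (21) and (23) give
$$
|R-1|\le\sum_{h\ge1}(CX/h)^{h/4}+Cn^{5/2}(Cn/N)^{n+3}.
$$
This proves (5), the case $k=1$ being exact.

The same bounds give, for small $\epsilon$,
$$
[\![g-g^{(0)}]\!]_n\le C\epsilon n^{-1/2}\qquad\text{if }\epsilon n^{5/4}\le1.\tag{24}
$$
The remainder argument with $H=1$ also gives $\|g_0-g_0^{(0)}\|_{p_c}\le C\epsilon$. So at $\epsilon=1/N$,
$$
\sum_{l\le L}w_c^l\|g_l-g_l^{(0)}\|_{p_c}+\sum_{l>L}w_c^l\,g_l^{(0)}(p_c)\le CN^{-3/5}.\tag{25}
$$

***Cumulants for $k\gg N^{4/5}$ – Lower bound.—*** We first prove a crude bound, and then amplify it by testing (9) against an explicit function.

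*A crude bound.* There are $\eta_1\in(0,1)$ and $C_1$ such that, for $L\le n<\theta N/2$ and $N$ large,
$$
\sum_{m<C_1\sqrt n}p_c^m\min_{n\le j\le(1+\eta_1)n}w_c^jg_{m,j}\ \ge\ c\,n^{-7/4}\exp(-Cn^{5/4}/N).\tag{26}
$$
Indeed, put $\epsilon_0=\eta_1n^{-5/4}\le1/N$. With maxima over the range of $j$ in (26), let
$$
E_m=\max_j|w_c^jg^{(0)}_{m,j}-w_c^ng^{(0)}_{m,n}|+\max_jw_c^j|g_{m,j}(\epsilon_0)-g^{(0)}_{m,j}|.
$$
By (22) and (24), $\sum_mp_c^mE_m\le C\eta_1n^{-7/4}$.

Call $m$ good if $m<C_1\sqrt n$ and $E_m\le\frac14w_c^ng^{(0)}_{m,n}$. For small $\eta_1$ and large $C_1$, (14), (22) and Markov's inequality show that the good $m$ carry at least half of $g_n^{(0)}(p_c)$. For these $m$ we have $g_{m,j}(\epsilon_0)\ge\frac23g^{(0)}_{m,j}$. Log-convexity in $\epsilon$ then gives $g_{m,j}(\epsilon)\ge(2/3)^{\epsilon/\epsilon_0}g^{(0)}_{m,j}$ at $\epsilon=1/N$, which proves (26).

*A linear inequality.* Now let $X\to\infty$ and $\alpha=\alpha_n$, so that $\alpha^4n\asymp X$. Fix a small $\eta>0$, on which constants may depend. Set
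$$
n_0=\lceil\eta n\rceil,\qquad T=\lfloor\eta_1n_0/2\rfloor,\qquad M=C_1\sqrt n .
$$
Write
$$
1-Y=u+w/u+2g^{(0)}=\sum_{i\ge-1,\,l\ge0}K_{i,l}u^iw^l .
$$
Define $\tilde K\le K$ by replacing $g^{(0)}_{i,l}$ with $\min(g_{i,l},g^{(0)}_{i,l})\mathbf 1_{l\le L}$. Let
$$
\tilde g_{m,j}=\min\{w_c^tg_{m,j+t}:\ 0\le t\le T,\ j+t\le n\}.
$$
This minimum will turn an averaged bound into a bound at the single index $n$. Drop positive terms from (9) and use that $\lambda_{m,j}$ decreases in $j$. This gives
$$
\lambda_{m,j}\tilde g_{m,j}\ge\sum_{i,l}\tilde K_{i,l}\,\tilde g_{m-i,j-l}\qquad(m\ge1,\ 2L<j\le n).\tag{27}
$$

*The test function.* For $n_0\le j\le n$ put
$$
\alpha_j'=\Big(\Big\lfloor\frac j{\eta n}\Big\rfloor-\frac12\Big)\eta\alpha,\qquad w_j=w(\alpha'_j),\qquad u_j=p(\alpha'_j)-\alpha^2X^{-1/4}.
$$
Both $\alpha'_j$ and $\alpha_j-\alpha'_j$ are at least $\eta\alpha/2$.

Let $\Omega_{n_0}=w_c^{n_0}$ and $\Omega_{j+1}=w_j\Omega_j$, with an extra factor $\exp[C_2(\alpha^2M+\alpha^4L)]$ whenever $\alpha'_{j+1}\ne\alpha'_j$. There are at most $1/\eta$ such factors. Their product is $e^{o(X)}$, since $\alpha^2M\asymp X^{1/2}$ and $\alpha^4L\asymp X^{4/5}$. For large $C_2$ they ensure that
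$$
\Omega_{j+l}u_{j+l}^m\ge\Omega_jw_j^lu_j^m\qquad(0\le m\le M,\ 0\le l\le L,\ j+l\le n).\tag{28}
$$
For $m\ge0$ define
$$
\xi_{m,j}=\Omega_ju_j^m\,q(m+\varphi_j),\qquad q(z)=z(M-z)_+,\qquad\varphi_j=\frac MT(j-n+T)_+,
$$
and let $\xi_{m,j}=0$ for $j>n$. We claim that, for $m\ge1$ and $n_0\le j\le n$,
$$
\sum_{i,l}\tilde K_{i,l}\,\xi_{m+i,j+l}-\lambda_{m,j}\xi_{m,j}\ \ge\ c\,\alpha M\,\Omega_ju_j^m\,\mathbf 1_{m+\varphi_j<M}.\tag{29}
$$

Only the case $z=m+\varphi_j<M$ needs proof. Divide by $\Omega_ju_j^m$, use (28), and evaluate all series at $(u,w)=(u_j,w_j)$. There are four contributions.

(i) Since $q(z+i)\ge(z+i)(M-z-i)$,
$$
\sum_{i,l} K_{i,l}u^iw^lq(z+i)\ge(1-Y)q(z)-(M-2z)DY+D^2Y .
$$

(ii) The function $q$ is $M$-Lipschitz on $[0,\infty)$. By (20), replacing $\varphi_{j+l}$ with $\varphi_j$ costs at most $(M^2/T)|w\partial_wY|\le C/\alpha$.

(iii) The difference $K-\tilde K$ is supported on $i\ge1$. There $q(z+i)\le q(z)+Mi$ and $i(u/p_c)^i\le C\alpha^{-2}$. By (25), replacing $K$ with $\tilde K$ costs at most $CN^{-3/5}(q(z)+M\alpha^{-2})$.

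(iv) Since $z\ge m$, we have $\lambda_{m,j}q(z)\le(1+M/N)q(z)-\alpha_j(M-z)$.

The normalised left side of (29) is therefore at least
$$
\Big(-Y-\frac MN-CN^{-3/5}\Big)q(z)+(\alpha_j-DY)(M-z)+z\,DY-\frac C\alpha-\frac{CMN^{-3/5}}{\alpha^2}.
$$
The first term is nonnegative, because $-Y\asymp\alpha^3X^{-1/4}$, while $M/N\asymp\alpha^3X^{-1/2}$ and $N^{-3/5}\asymp\alpha^3X^{-3/5}$. By (15) and (20), $DY=\alpha'_j+o(\alpha)$, so the next two terms sum to at least $\eta\alpha M/3$. The last two are $o(\alpha M)$. This proves (29).

*Summation.* Multiply (27) by $\xi_{m,j}$ and sum over $m\ge1$ and $n_0\le j\le n$. Discard the positive terms containing $\tilde g_{m,j}$ with $j<n_0$. The only step in (29) that leaves the range $m\ge1$ is $(i,l)=(-1,1)$ from $m=1$. Hence
$$
\sum_{n-T\le j<n}\xi_{0,j+1}\,\tilde g_{1,j}\ \ge\ c\,\alpha M\sum_{j=n_0}^{n_0+T}\Omega_j\sum_{m<M}u_j^m\,\tilde g_{m,j}.
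$$
On the left, use $\tilde g_{1,j}\le w_c^{n-j}g_{1,n}$ and $q\le M^2$. On the right, use $u_j^m\ge p_c^me^{-o(X)}$ and apply (26) at $n_0$. Since $\alpha/M\ge cn^{-3/4}$, we get
$$
w_c^ng_{1,n}\ge n^{-5/2}e^{-o(X)}\prod_{n_0+T\le j<n-T}\frac{w_c}{w_j}.
$$
By (4) and (14),
$$
\ln R\ge\theta N\big[I((1-3\eta)\alpha)-I(\eta\alpha)\big]-o(X).
$$
Because $I(\alpha)/\alpha^5$ is continuous and positive on $[0,1]$, letting $\eta\to0$ proves the lower bound in (6).

***Matching upper bound.—*** Suppose first that $\alpha_n\le\bar\alpha<1$. Fix $0<\eta\le1/15$ with $(1+5\eta)\bar\alpha<1$. Constants may depend on $\eta$ and $\bar\alpha$. The order $\preceq$, maxima and absolute values of series in $u$ are taken coefficientwise.

All $g_j(p_c)$ with $j<\theta N$ are finite. This follows by induction on $j$ from the partial sums of (9), because $g_0\preceq g_0^{(0)}$, $p_c+2g_0^{(0)}(p_c)<1$, and $\lambda_{m,j}\ge1$ for large $m$.

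*A stability estimate.* Let $0<\alpha\le\bar\alpha$, $w=w((1+\eta)\alpha)$ and $\bar u=p(\alpha)$. Let $F,r\succeq0$ have no constant term and converge at $p_c$. Then
$$
\mathcal LF\preceq\alpha D^{-1}F+r\quad\Longrightarrow\quad F'(0)+\alpha^3F(\bar u)\le Cr(\bar u).\tag{30}
$$

To prove this, put $\Psi=YF$, so that $\Psi(0)=-wF'(0)$. Applying $D$ to the hypothesis gives $D\Psi\le\alpha F+Dr$ on $(0,\bar u]$.

Here $p=p((1+\eta)\alpha)$, and $\bar u-p\asymp\alpha^2$. Take $u_\pm=p\pm c\alpha^2$ with $c$ small. By (15) and (20), $Y(u_+)>0$ and $DY(u_+)\ge(1+\eta/2)\alpha$. Hence
$$
\tfrac\eta2\,\alpha F(u_+)\le Dr(u_+)\le C\alpha^{-2}r(\bar u).
$$
As $F$ is increasing, $|\Psi(u_\pm)|\le Cr(\bar u)$.

On $(0,u_-]\cup[u_+,\bar u]$ we have
$$
\Psi'\le\frac{\alpha}{u|Y|}\,|\Psi|+r',\qquad\int\frac{\alpha\,du}{u|Y|}\le C\alpha\int\frac{du}{|u-p|^{3/2}}\le C .
$$
Gronwall's inequality, applied backwards from $u_-$ and forwards from $u_+$, gives $|\Psi(0)|+\Psi(\bar u)\le Cr(\bar u)$. Since $Y(\bar u)\asymp\alpha^3$, this is (30).

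*Induction.* For a large constant $A$, now set
$$
\hat\alpha_j=\max(\alpha_j,AN^{-1/5}),\qquad u_j=p(\hat\alpha_j),\qquad W_j=\prod_{i=1}^jw\big((1+5\eta)\hat\alpha_i\big).
$$
We show that, for $1\le n\le\bar\alpha\theta N$,
$$
\mathcal N_n:=\Big\|\max_{(1-\eta)n\le j\le n}W_jg_j\Big\|_{u_n}\le C_0n^{-7/4}.\tag{31}
$$
For $n\le L$ this follows from (22) and (24), with $C_0$ independent of $A$.

Let $n>L$, $\alpha=\hat\alpha_n$ and $w=w((1+\eta)\alpha)$. Define
$$
\chi_j=\frac{(j-(1-2\eta)n)_+}{\eta n},\qquad F=\max_{j\le n}\chi_jW_jg_j,\qquad\bar F=\max_{n/3\le j\le n}W_jg_j .
$$
For $(1-2\eta)n\le j\le n$, equation (9) implies
$$
(1-\alpha D^{-1})g_j\preceq ug_j+Sg_{j-1}+2\sum_{l\le j/2}g_lg_{j-l}.
$$
We have $\chi_j\le\min(2,\chi_{j-l}+l/\eta n)$ and $W_j\le W_lW_{j-l}$. For $l\le\eta L$ we also have $W_j\le w^lW_{j-l}$, because $(1+5\eta)(1-3\eta)\ge1+\eta$.

Multiplying by $\chi_jW_j$ and taking maxima gives the hypothesis of (30), with
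$$
r=\frac{w}{\eta n}\big(S\bar F+2\bar F\,\partial_wg^{(0)}\big)+4\bar F\Big(\sum_{l\le\eta L}w_c^l|g_l-g_l^{(0)}|+\sum_{\eta L<l\le n/2}W_lg_l\Big).
$$
Use (20), (25), the induction hypothesis and the monotonicity of $u_j$. Since $1/(n\alpha)\le N^{-3/5}$, we find
$$
r(u_n)\le CN^{-3/5}\bar F(u_n)\le CN^{-3/5}(\mathcal N_n+n^{-7/4}),
$$
with $C$ independent of $A$. The last step covers $[n/3,n]$ by $O(1/\eta)$ of the intervals in (31).

Now (30) gives
$$
\mathcal N_n\le F(u_n)\le CA^{-3}(\mathcal N_n+n^{-7/4}).
$$
For large $A$ this closes the induction.

The other half of (30) gives
$$
W_ng_{1,n}\le F'(0)\le CN^{-3/5}n^{-7/4}=Cn^{-5/2}X^{3/20}.
$$
Thus $\ln R\le\theta NI((1+5\eta)\alpha_n)+O(\ln X)$ as $X\to\infty$. Letting $\eta\to0$ proves the upper bound when $\alpha_n\le\bar\alpha$.

*The case $\alpha_n\to1$.* Compare the trees for $g_{1,n}$ at $\theta$ and at $\theta'=\theta/(1-\eta)$, with the same $N$. At a vertex $(m,j)$ with $\alpha_j/m\le1/2$, the ratio of the weights is at most $1+\eta$.

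The other vertices have $m=1$ and $j>n/2$. They lie on a single path, along which $m+2j$ decreases strictly, so each $j$ occurs at most once. Their ratios are $1+\eta/(1-\alpha_j)$. Since $n\le\theta N-1$,
$$
\ln\frac{g_{1,n}(\theta)}{g_{1,n}(\theta')}\le C\eta N+\theta N\int_0^1\ln(1+\eta/t)\,dt .
$$
Apply the previous case at $\theta'$ and let $\eta\to0$. Every sequence has a subsequence covered by one of the two cases, so (6) is proved.

***Number of $1/N$ corrections.—*** By (14) and (21), the term of order $h\le n+2$ in $R$ has modulus at most $(C_3X/h)^{h/4}$. Note that $X\le\theta^4n$. For small $c$, the orders $h\le cX$ therefore contribute at most
$$
(1+cX)\exp\Big[\frac{cX}4\ln\frac{C_3}c\Big].
$$
By (6), $R\ge e^{c'X}$ with $c'>0$ independent of $c$. Taking $c$ small proves (7).

If $k=o(N)$, then $X=o(n)$. The orders $16C_3X\le h\le n+2$ are each at most $2^{-h}$, and the remainder (23) contributes $o(1)$. This completes the proof of the theorem. ∎

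***Relation to the freezing transition.—*** The total potential felt by a charge at $0<u<a$ has derivative $-Y/u$. To leave the metastable gas, a charge must therefore cross a barrier at $u=p$ of height
$$
\mathcal B(w)=\int_p^aY\,\frac{du}u .
$$
By (12), $u^2Y\partial_wY$ is a quadratic polynomial that begins with $w-u$ and vanishes at $p$. This gives $\partial_wY=D[\sqrt\sigma/(vu)]$, and hence $w\mathcal B'(w)=-\alpha$. It follows that, for $\alpha<1$,
$$
I(\alpha)=\max_{0<w\le w_c}\Big[\alpha\ln\frac{w_c}w-\mathcal B(w)\Big].
$$
So the exponent in (6) is the Legendre transform of the barrier that protects the metastable branch.

As $w\to0$, direct integration gives $\mathcal B(w)=-\ln w-2-2\ln2+o(1)$. Thus $I(1)=2+\ln(4w_c)\approx0.404$, and (6) yields
$$
\kappa_k^{1/k}\sim\frac{e^{1+2\ln2}}N\qquad\text{for }k=\lfloor\beta N/2\rfloor .
$$
The constant $1+2\ln2$ is the one in the frozen-phase function $\Phi_+(s)=\ln(s-1)-1-2\ln2$ of [3], which gives an independent check.

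***Conclusion.—*** For ideal contacts and every fixed $\beta>0$, the Coulomb gas predicts the cumulants of the Wigner time-delay correctly up to order $o(N^{4/5})$. For $N^{4/5}\ll k\le\beta N/2$ it underestimates them by a diverging factor, which no fixed number of $1/N$ corrections removes. The leading exponent of that factor is fixed by the metastable branch.

Three questions are left open here: (i) the prefactor of $R$ in the regime (6); (ii) the limit of $R$ when $k/N^{4/5}$ tends to a positive constant; (iii) the analogue of (6) for contacts with tunnel barriers, where (1) no longer applies.
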